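\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\A}{\mathcal A}
\newcommand{\Hm}{\mathcal H}
\newcommand{\R}{\mathbb R}
\newcommand{\p}{\partial}
\newcommand{\ep}{\epsilon}
\newcommand{\la}{\lambda}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\ind}{ind}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\title{Index-One Description of the Domain of Attraction Boundary: An Exact Criterion and an Entropy Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A power system recovers from a fault when its post-fault state lies in the domain of attraction of the operating point. Geometric algorithms build the boundary of this domain from the stable manifolds of index-one saddles and periodic orbits. Wu et al.\ justified this under five assumptions, one of which requires the unknown boundary to be a manifold. This paper strengthens their theorem in two ways. First, for $C^1$ systems whose boundary orbits converge to hyperbolic critical elements, we determine exactly which part of the boundary the index-one elements produce. Under transversality, it is the whole boundary if and only if no element of higher index sends all its outgoing orbits to the operating point. Second, for $C^\infty$ systems in dimension $n$ we assume only that forward orbits on the boundary are bounded. We prove that at almost every boundary point, for $(n-1)$-dimensional Hausdorff measure, the entropy of the orbit is at least the total expansion rate left after the strongest direction is removed. An orbit with this property cannot converge to a critical element of index above one. The inequality holds for the damped multi-machine model with arbitrary network parameters, and it is sharp among smooth systems. We also construct an open set of power networks, including lossless ones, whose index-one stable manifolds miss part of the boundary.\\
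{\bf Keywords:} Domain of attraction boundary, Stable manifold, Index-one critical element, Entropy, Lyapunov exponent, Synchronous generator systems
\end{abstract}

\section{Introduction}
Transient stability analysis asks whether the generators of a power system return to synchronous operation after a large disturbance. The post-fault operating point is an asymptotically stable equilibrium point (ASEP), and the states from which it is reached form its domain of attraction (DOA), denoted by $\A$. Simulation tests one state at a time, while energy and Lyapunov functions give inner estimates of $\A$. Geometric methods aim at the boundary $\p\A$ itself; see \cite{CA} for an account of these approaches.

The geometric theory goes back to Chiang, Hirsch and Wu \cite{CHW}, who expressed $\p\A$ as the union of the stable manifolds of the critical elements (equilibria and periodic orbits) on it. Fisher and Hiskens disproved a lemma used there \cite{FH1} and established the decomposition under stronger hypotheses \cite{FH2}, recalled below as \textbf{A1}--\textbf{A4}. Zaborszky et al.\ \cite{ZHZL} and Chiang and Fekih-Ahmed \cite{CF} studied the possibly smaller quasi-stability boundary $\p\cl(\A)$. They described it by index-one stable manifolds, again under hyperbolicity, transversality and convergence assumptions. Particular non-hyperbolic equilibria were admitted in \cite{AA,GAA}. Recently Wu, Zhang, Zhu, Liu, Lin and Tang \cite[Theorem 3.2]{Wu} proved
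\begin{equation}\label{eq:Wu}
\p\A=\cl\Big(\bigcup_{Y\subset\p\A,\ \ind Y=1}W^s(Y)\Big)
\end{equation}
and based their algorithms on this formula. Besides \textbf{A1}--\textbf{A4}, they assume (\textbf{A5}) that one homeomorphism of $\R^n$ turns $\p\A$ into a hypersurface and all the stable manifolds in it into immersed submanifolds.

Two questions remain. One is when \eqref{eq:Wu} actually holds, since \textbf{A5} is a hypothesis on the very set to be computed. The other is what survives when boundary orbits need not converge, as may happen in lossy networks, where an energy function is generally unavailable. For chaotic sets, the dimension formulas of Kantz and Grassberger \cite{KG} and of Hunt, Ott and Yorke \cite{HOY} suggest that entropy must enter. The closest rigorous result we know is due to Burguet \cite{Bur}: for a $C^\infty$ map of a compact manifold, the entropy of Lebesgue almost every orbit is at least the sum of its positive Lyapunov exponents. It gives no information about a boundary of zero volume.

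Theorem \ref{thm:main1} answers the first question. It concerns $C^1$ systems whose boundary orbits converge to hyperbolic critical elements, possibly infinitely many. Without any transversality, the boundary points attracted by index-one elements have as their closure exactly the part of $\p\A$ with locally positive $(n-1)$-dimensional measure. Under transversality, $\p\A$ is the closure of the union of the stable manifolds of the \emph{exposed} elements, those with an entire unstable branch in $\A$. It follows that under \textbf{A1}--\textbf{A4}, formula \eqref{eq:Wu} holds if and only if no element of index at least two is exposed. The proof replaces the usual induction along heteroclinic chains by a Baire category argument, so it needs neither \textbf{A1} nor the lemma disproved in \cite{FH1}.

Theorem \ref{thm:main2} answers the second question for $C^\infty$ systems. Of the five assumptions it keeps only the boundedness of forward orbits. At almost every point of $\p\A$, for $(n-1)$-dimensional Hausdorff measure, the entropy of the orbit bounds the expansion in all directions but the strongest. In particular, almost every boundary orbit of zero entropy has at most one positive Lyapunov exponent. We obtain this by extending Burguet's inequality, for flows, from Lebesgue measure to Hausdorff measures of positive codimension. As in \cite{Bur}, we use the reparametrization method of Yomdin and Gromov \cite{Y87,Gro}. The additional step is to apply Yomdin's quantitative Sard theorem \cite{Y83,YC} to the reparametrizations themselves.

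The paper proceeds as follows. Section \ref{sec:model} fixes the power system models. Section \ref{sec:hyp} proves the exact criterion, and Section \ref{sec:ent} proves the entropy inequality. Section \ref{sec:ex} applies both to power systems and gives examples showing that neither exposed elements nor entropy can be ignored. Section \ref{sec:con} concludes.

\section{Multi-Machine Power System Models}\label{sec:model}
We use the models of \cite{Wu}, with the nominal frequency absorbed into the constants. There are $N\ge2$ generators with angles $\delta_1,\dots,\delta_N$ and a reference machine with $\delta_{N+1}=0$. The swing equations are
\begin{equation}\label{eq:swing}
\dot\delta_i=\omega_i,\qquad H_i\dot\omega_i=P_i-P_{\mathrm ei}(\delta)-d_i\omega_i,\qquad 1\le i\le N,
\end{equation}
with inertias $H_i>0$, dampings $d_i>0$, mechanical powers $P_i\in\R$ and electrical powers
\[
P_{\mathrm ei}(\delta)=\sum_{j=1}^{N+1}E_iE_j\big(G_{ij}\cos(\delta_i-\delta_j)+B_{ij}\sin(\delta_i-\delta_j)\big).
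\]
Here $E_i>0$, and the matrices $G$ and $B$ are real and symmetric. The reduced system is
\begin{equation}\label{eq:red}
H_i\dot\delta_i=P_i-P_{\mathrm ei}(\delta),\qquad 1\le i\le N.
\end{equation}
Both vector fields are analytic and complete on $\R^n$, where $n=2N$ or $n=N$. They descend to the quotient in which the angles are taken modulo $2\pi$. On this quotient every forward orbit is bounded, because $P_{\mathrm e}$ is bounded and $d_i>0$.

The network is \emph{lossless} if $G_{ij}=0$ for $i\ne j$. In that case $P-P_{\mathrm e}=-\nabla V$, where
\[
V(\delta)=-\sum_{i\le N}(P_i-E_i^2G_{ii})\delta_i-\sum_{i<j\le N+1}E_iE_jB_{ij}\cos(\delta_i-\delta_j).
\]

\section{Hyperbolic Critical Elements and the Domain of Attraction Boundary}\label{sec:hyp}
Let $M$ be a smooth Riemannian manifold of dimension $n\ge2$ without boundary, and let $f$ be a complete $C^1$ vector field on $M$ with flow $\phi_t$. Let $p$ be an ASEP with DOA $\A$. Then $\A$ is open, and $\A$ and $\p\A$ are invariant. Bounded will always mean relatively compact.

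The \emph{index} $\ind Y$ of a critical element $Y$ counts its eigenvalues of positive real part or, for a periodic orbit, its Floquet multipliers of modulus greater than one. The points converging to $Y$ in forward and backward time form the sets $W^s(Y)$ and $W^u(Y)$. If $Y$ is hyperbolic of index $j$, these are immersed $C^1$ submanifolds. Then $\dim W^s(Y)=n-j$, and $\dim W^u(Y)$ is $j$ for an equilibrium and $j+1$ for a periodic orbit. The hypotheses of \cite{Wu} are the following.
\begin{itemize}
\item[\textbf{A1}] In some neighborhood of $\p\A$, the nonwandering set consists of finitely many critical elements.
\item[\textbf{A2}] Forward orbits in $\p\A$ are bounded.
\item[\textbf{A3}] The critical elements in $\p\A$ are hyperbolic.
\item[\textbf{A4}] $W^u(Y)$ is transverse to $W^s(Z)$ for all critical elements $Y,Z\subset\p\A$.
\item[\textbf{A5}] $M=\R^n$, and some homeomorphism of $\R^n$ maps $\p\A$ onto an embedded hypersurface and each $W^s(Y)$, $Y\subset\p\A$, onto an immersed submanifold of the same dimension.
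\end{itemize}

\begin{theorem}[Fisher and Hiskens {\cite[Theorem 4.11]{FH2}}]\label{thm:FH}
Let $M$ be compact or $\R^n$, let $p$ be hyperbolic, and assume \textbf{A1}--\textbf{A4}. Then $\p\A$ is the union of the stable manifolds of the critical elements it contains.
\end{theorem}

We work under weaker assumptions, where $1\le k\le n$.
\begin{itemize}
\item[\textbf{C}] Every forward orbit in $\p\A$ converges to a hyperbolic critical element.
\item[\textbf{T}$_k$] $W^u(Y)$ is transverse to $W^s(Z)$ for all critical elements $Y,Z\subset\p\A$ with $\ind Y\le k$.
\end{itemize}
Assumption \textbf{C} holds in the setting of Theorem \ref{thm:FH}, and \textbf{T}$_n$ is \textbf{A4}. A hyperbolic element in $\p\A$ has index at least one, since otherwise its stable manifold would be open.

Let $\Hm^s$ denote $s$-dimensional Hausdorff measure, and put
\begin{align*}
\p_k\A&=\{x\in\p\A:\ \Hm^{n-k}(U\cap\p\A)>0\text{ for every neighborhood }U\text{ of }x\},\\
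S_k&=\{x\in\p\A:\ x\in W^s(Y)\text{ for a critical element }Y\text{ with }\ind Y\le k\}.
\end{align*}
The sets $\p_k\A$ are closed, and $\p_n\A=\p\A$.

Let $Y$ be hyperbolic of positive index. A \emph{branch} of $Y$ is a component of the manifold $W^u(Y)\setminus Y$. There are at most two branches, and only one if $\ind Y\ge2$. We call $Y$ \emph{exposed} if one of its branches lies in $\A$, and we write $\mathcal E_k$ for the set of exposed elements of index at most $k$.

We need three preliminary facts. The first is classical, and the idea of applying it to $\p\cl(\A)$ comes from \cite{ZHZL,CF}.

\begin{lemma}\label{lem:sep}
Let $U\subset M$ be open and connected, and let $F\subset M$ be closed with $\Hm^{n-1}(U\cap F)=0$. Then $U\setminus F$ is connected and dense in $U$. Consequently, every nonempty relatively open subset of $\p\cl(\A)$ has positive $\Hm^{n-1}$ measure, and $\p\cl(\A)\subset\p_1\A$.
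\end{lemma}
\begin{proof}
Density is clear. Take distinct points $a,b\notin F$ in a coordinate ball contained in $U$. The projection along $b-a$ of the part of $F$ in this ball is a null subset of a hyperplane. Hence arbitrarily small translates of the segment $[a,b]$ avoid $F$, and the ball minus $F$ is connected. If $U\setminus F$ were split into two nonempty open sets, their closures in $U$ would therefore be disjoint and would cover $U$. This is impossible.

If $U$ is a connected open neighborhood of a point of $\p\cl(\A)$, then $U$ meets both the interior and the exterior of $\cl(\A)$. So $U\setminus\p\cl(\A)$ is disconnected. Since $\p\cl(\A)\subset\p\A$, the remaining claims follow.
\end{proof}

The second fact is a form of the inclination lemma. Say that a set $E$ \emph{approximates} a point $z\in W^u(Y)$ if the inclusion of some disc neighborhood of $z$ in $W^u(Y)$ is a $C^1$ limit of maps with values in $\bigcup_{t\in\R}\phi_t(E)$.

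\begin{lemma}\label{lem:incl}
Let $Y$ be hyperbolic of index $j\ge1$, and let $\Delta$ be an embedded open $j$-disc transverse to $W^s(Y)$ at $x$. Then $\Delta$ approximates every point of $W^u(Y)$. Moreover, each component $\Delta^+$ of $\Delta\setminus\{x\}$ approximates every point of some branch of $Y$.
\end{lemma}
\begin{proof}
For an equilibrium we use the time-one map. For a periodic orbit we slide a neighborhood of $x$ in $\Delta$ along the flow into a cross section, and use the return map. Choose coordinates in which the local stable and unstable manifolds of the map are coordinate discs. By the inclination lemma \cite[Chapter 2, \S7]{PdM}, the iterates of $\Delta$ contain graphs over the local unstable disc that converge to it in $C^1$. The iterate of $x$ is the point over the center. Applying the flow gives the first claim, and also the second when $j\ge2$.

When $j=1$, one half of each graph comes from $\Delta^+$. Along a subsequence these halves lie over the same half of the local unstable curve. The orbits through that half form a branch.
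\end{proof}

The first part of the next lemma is the argument of \cite{CHW}. Neither part needs any assumption on the rest of $\p\A$.

\begin{lemma}\label{lem:exp}
If $Y$ is exposed, then $W^s(Y)\subset\p\A$. If also $\ind Y\ge2$, then $\A\cup W^s(Y)$ is open, and so $W^s(Y)$ is disjoint from the closure of the union of all index-one stable manifolds.
\end{lemma}
\begin{proof}
The open invariant set $\A$ meets $W^u(Y)$. By Lemma \ref{lem:incl} it meets every disc transverse to $W^s(Y)$, however small. Thus $W^s(Y)\subset\cl(\A)\setminus\A=\p\A$.

Let $\ind Y\ge2$, so that $W^u(Y)\setminus Y\subset\A$. Choose a compact neighborhood $U$ of $Y$ such that orbits staying in $U$ for all positive (negative) time lie in $W^s(Y)$ (in $W^u(Y)$). Suppose that points $x_i\notin\A\cup W^s(Y)$ converge to a point of $Y$. Their orbits first reach $\p U$ at times $t_i\to\infty$. A limit point $z\in\p U$ of $\phi_{t_i}(x_i)$ has its backward orbit in $U$, so $z\in W^u(Y)\setminus Y\subset\A$. Then some $x_i$ lies in $\A$, a contradiction. Hence the invariant set $\A\cup W^s(Y)$ contains a neighborhood of $Y$, and it is therefore open.
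\end{proof}

\begin{theorem}\label{thm:main1}
Assume \textbf{C}, and let $1\le k\le n$.
\begin{itemize}
\item[(a)] $\p_k\A=\cl(S_k)$.
\item[(b)] If \textbf{T}$_k$ holds, then $\p_k\A=\cl\big(\bigcup_{Y\in\mathcal E_k}W^s(Y)\big)$.
\item[(c)] If \textbf{A4} holds, then
\begin{equation}\label{eq:E1}
\p\A=\cl\Big(\bigcup_{Y\in\mathcal E_1}W^s(Y)\Big)
\end{equation}
if and only if no critical element of index at least two is exposed.
\end{itemize}
\end{theorem}
\begin{proof}
\noindent\textbf{Step 1. A countable cover.}
A hyperbolic equilibrium is isolated among equilibria, and a hyperbolic periodic orbit is isolated among periodic orbits of bounded period. So there are only countably many hyperbolic critical elements. Each $W^s(Y)$ is a countable union of compact sets, each contained in an embedded disc that is open in the manifold $W^s(Y)$. By \textbf{C}, countably many such compact sets cover $\p\A$.

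In particular, $\p\A\setminus S_k$ lies in countably many $C^1$ discs of dimension less than $n-k$. It is therefore null for $\Hm^{n-k}$ and for $\Hm^{n-1}$. This gives $\p_k\A\subset\cl(S_k)$.

\noindent\textbf{Step 2. Isolating one sheet.}
Let $O$ be an open set meeting $\cl(S_k)$. Apply Baire's theorem to the locally compact space $O\cap\cl(S_k)$ and the cover of Step 1. We obtain an open set $O'\subset O$ and one of the discs $D\subset W^s(Y)$ such that
\[
\emptyset\ne O'\cap\cl(S_k)\subset D.
\]
Pick $x\in O'\cap S_k$. Then $Y\subset\p\A$ and $j:=\ind Y\le k$. Choose a $C^1$ chart $U\subset O'$ centered at $x$ in which
\[
U=(-1,1)^j\times(-1,1)^{n-j},\qquad U\cap D=\{0\}\times(-1,1)^{n-j}.
\]
Since $x\in\p\A$ and $D\cap\A=\emptyset$, some component $U^+$ of $U\setminus D$ meets $\A$. By construction,
\begin{equation}\label{eq:free}
U^+\cap S_k=\emptyset .
\end{equation}
By Step 1 and Lemma \ref{lem:sep}, the set $U^+\setminus\p\A$ is connected and dense in $U^+$. It meets $\A$, so it lies in $\A$, and $U^+\subset\cl(\A)$. It follows that $U\cap D\subset\cl(\A)\setminus\A=\p\A$. As $\dim D\ge n-k$, we get $\Hm^{n-k}(O\cap\p\A)>0$. Since $O$ was arbitrary, (a) is proved.

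\noindent\textbf{Step 3. Under \textbf{T}$_k$, the element $Y$ is exposed.}
Let $\Delta=(-1,1)^j\times\{0\}$ and $\Delta^+=\Delta\cap U^+$. Let $W$ be the branch given by Lemma \ref{lem:incl}. Since $\Delta^+\subset\cl(\A)$, we have $W\subset\cl(\A)$.

Suppose that $z\in W\cap\p\A$. By \textbf{C}, $z\in W^s(Z)$ for a hyperbolic $Z\subset\p\A$. By \textbf{T}$_k$, the tangent spaces of $W^u(Y)$ and $W^s(Z)$ at $z$ span $T_zM$. Both contain $f(z)\ne0$, so
\[
n\le(j+1)+(n-\ind Z)-1,
\]
that is, $\ind Z\le j\le k$. Transverse intersections persist under $C^1$ approximation, and $W^s(Z)$ is invariant. Hence $\Delta^+$ contains a point of $W^s(Z)$. This point lies in $\cl(\A)\setminus\A$ and therefore in $S_k$, contrary to \eqref{eq:free}. Thus $W\subset\A$ and $Y\in\mathcal E_k$.

We have shown that every open set meeting $\cl(S_k)$ meets $\bigcup_{Y\in\mathcal E_k}W^s(Y)$. This union lies in $S_k$ by Lemma \ref{lem:exp}. So (b) follows from (a).

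\noindent\textbf{Step 4. The criterion.}
If $\mathcal E_n=\mathcal E_1$, then (b) with $k=n$ is \eqref{eq:E1}. If some element of index at least two is exposed, then \eqref{eq:E1} fails by Lemma \ref{lem:exp}.
\end{proof}

\begin{corollary}\label{cor:Wu}
\begin{itemize}
\item[(a)] In the setting of Theorem \ref{thm:FH}, the right-hand side of \eqref{eq:Wu} equals $\p_1\A$. Formula \eqref{eq:Wu} holds if and only if no critical element $Y\subset\p\A$ with $\ind Y\ge2$ satisfies $W^u(Y)\setminus Y\subset\A$.
\item[(b)] Assume only \textbf{C} and \textbf{T}$_1$. Suppose that $\p\A$ is a topological $(n-1)$-manifold, or that $\p\A=\p\cl(\A)$, or that $M=\R^2$. Then $\p\A=\p_1\A$, and \eqref{eq:E1} holds.
\end{itemize}
\end{corollary}
\begin{proof}
By Theorem \ref{thm:FH}, the union in \eqref{eq:Wu} is $S_1$. So (a) follows from Theorem \ref{thm:main1}.

For (b) it suffices to show $\p\A=\p_1\A$. The first case follows from Szpilrajn's theorem that an $\Hm^{n-1}$-null set has topological dimension at most $n-2$ \cite[Chapter VII]{HW}. The second follows from Lemma \ref{lem:sep}. In the third, let $x\in\p\A\setminus\cl(S_1)$. Near $x$ the boundary consists of hyperbolic sources, so $x$ is isolated in $\p\A$, and a small circle around $x$ lies in $\A$. The flow contracts this circle inside $\A\subset\R^2\setminus\{x\}$, which is impossible.
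\end{proof}

Assumption \textbf{A5} makes $\p\A$ a topological $(n-1)$-manifold. Hence Corollary \ref{cor:Wu} contains \cite[Theorem 3.2]{Wu}, and the part of \textbf{A5} concerning stable manifolds is never needed.

\section{Domain of Attraction Boundaries with Arbitrary Dynamics}\label{sec:ent}
\subsection{Entropy and Expansion of an Orbit}
In this section $f$ is $C^\infty$ and $T=\phi_1$. For a point $x$ with bounded forward orbit, define
\[
\mu_m^x=\frac1m\sum_{j=0}^{m-1}\delta_{T^jx},\qquad
h(x)=\sup\{h_\mu(T):\mu\text{ is a weak$^*$ limit point of }(\mu_m^x)\}.
\]
Here $\delta_y$ is the unit mass at $y$. The limit points are $T$-invariant, and $h_\mu(T)$ is their Kolmogorov--Sinai entropy. Let $\sigma_1(m,x)\ge\dots\ge\sigma_n(m,x)$ be the singular values of $DT^m(x)$. By the $i$-th Lyapunov exponent we mean $\limsup_m\frac1m\log\sigma_i(m,x)$. For $0\le k\le n-1$, put
\[
\Sigma_k(m,x)=\sum_{i>k}\log^+\sigma_i(m,x),\qquad \chi_k(x)=\limsup_{m\to\infty}\frac{\Sigma_k(m,x)}m .
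\]
Thus $\chi_k$ is the expansion rate left after the $k$ strongest directions are removed. The role of $S_k$ will be taken by
\[
\mathcal G_k=\{x\in\p\A:\ h(x)\ge\chi_k(x)\}.
\]
Neither these quantities nor the Hausdorff null sets depend on the metric. We may therefore embed $M$ as a closed submanifold of some $\R^{n'}$ and use the induced metric. We estimate the Hausdorff content
\[
\Hm^d_\infty(E)=\inf\Big\{\sum_i(\operatorname{diam}E_i)^d:\ E\subset\bigcup_iE_i\Big\},
\]
which is countably subadditive and has the same null sets as $\Hm^d$.

\subsection{Covering Estimates}
Let $Q=(0,1)^n$ and $r\ge2$. For a $C^r$ map $g$ on $Q$, set $\|g\|_r=\max_{1\le s\le r}\sup\|D^sg\|$. The letter $c$ denotes constants that depend only on $n,n',r$, and $s_j(\cdot)$ is the $j$-th largest singular value.

For $0<\tau\le1$, the cube $Q$ is covered by at most $c\tau^{-n}$ subcubes of side $\tau$. To \emph{subdivide} $g$ is to compose it with the homotheties from $Q$ onto these subcubes. This multiplies $D^sg$ by $\tau^s$.

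We quote two facts about a polynomial map $\Pi:\R^n\to\R^{n'}$ of degree at most $r$.
\begin{itemize}
\item[\textbf{Y1}] The set $\{u\in Q:|\Pi(u)|\le1\}$ is covered by the images of at most $c$ maps $\psi:Q\to Q$ of class $C^r$ with $\|\psi\|_r\le1$ and $\|\Pi\circ\psi\|_r\le1$.
\item[\textbf{Y2}] Let $\la_1\ge\dots\ge\la_n>0$ and $\eta>0$. The image under $\Pi$ of $\{u\in Q:s_j(D\Pi(u))\le\la_j\text{ for all }j\}$ is covered by at most $c\sum_{j=0}^n\la_1\cdots\la_j\,\eta^{-j}$ balls of radius $\eta$.
\end{itemize}
Fact \textbf{Y1} is the Yomdin--Gromov algebraic lemma \cite{Gro,BN} applied to the graph of $\Pi$. Fact \textbf{Y2} is the quantitative Sard theorem \cite{Y83}; see \cite[Corollary 7.4]{YC} together with the bound of covering numbers by variations in \cite[Chapter 3]{YC}. The passage to smooth maps is also due to Yomdin. We include it in the form we need.

\begin{lemma}\label{lem:Y}
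Let $g:Q\to\R^{n'}$ be of class $C^r$.
\begin{itemize}
\item[(a)] If $\sup\|D^rg\|\le R$ with $R\ge1$, then $\{|g|\le1\}$ is covered by the images of at most $cR^{n/r}$ maps $\psi:Q\to Q$ with $\|\psi\|_r\le1$ and $\|g\circ\psi\|_r\le1$.
\item[(b)] If $\|g\|_r\le1$, $1\ge\la_1\ge\dots\ge\la_n>0$ and $1\le d\le n$, then
\[
\Hm^d_\infty\big(g(\{u:s_j(Dg(u))\le\la_j\text{ for all }j\})\big)\le c\,\la_d^{-n/r}\la_1\cdots\la_d .
\]
\end{itemize}
\end{lemma}
\begin{proof}
Subdivide $g$ at scale $\tau$. Let $\tilde g$ be one of the pieces and $\Pi$ its Taylor polynomial of degree $r-1$ at the center of $Q$. The derivatives of $\tilde g-\Pi$ of orders $0,\dots,r$ are bounded by $c\tau^r\sup\|D^rg\|$.

For (a), take $\tau=R^{-1/r}$. Then $\{|\tilde g|\le1\}\subset\{|\Pi|\le c\}$. Fact \textbf{Y1} applied to $\Pi/c$ covers this set by at most $c$ maps $\psi$ with $\|\psi\|_r\le1$ and $\|\tilde g\circ\psi\|_r\le c$. One more subdivision, at scale $1/c$, reduces the last bound to $1$.

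For (b), take $\eta=\la_d$ and $\tau=\eta^{1/r}$. At the points in question,
\[
s_j(D\Pi)\le\la_j+c\eta\le c\max\{\la_j,\eta\}.
\]
Since $\max\{\la_j,\eta\}$ equals $\la_j$ for $j\le d$ and $\eta$ for $j>d$, fact \textbf{Y2} covers their image under $\Pi$ by at most $c\la_1\cdots\la_d\,\eta^{-d}$ balls of radius $\eta$. The concentric balls of radius $c\eta$ cover their image under $\tilde g$. Summing over the at most $c\eta^{-n/r}$ pieces gives the bound.
\end{proof}

Fix a compact set $K\subset M$ with $T(K)\subset K$, and define the Bowen balls
\[
\mathcal B_m(x,\rho)=\{y\in K:|T^jy-T^jx|\le\rho\text{ for }0\le j\le m\},\qquad x\in K.
\]
The key estimate says that, inside a Bowen ball, expansion in more than $k$ directions occurs only on a set of small $(n-k)$-dimensional content.

\begin{lemma}\label{lem:key}
Let $0\le k\le n-1$ and $\ep>0$. There are $\rho,C>0$ such that for all $x\in K$, $m\ge1$ and $b\ge0$,
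\[
\Hm^{n-k}_\infty\big(\{y\in\mathcal B_m(x,\rho):\Sigma_k(m,y)\ge mb\}\big)\le Ce^{m(\ep-b)} .
\]
\end{lemma}
\begin{proof}
Let $\tilde T:\R^{n'}\to\R^{n'}$ be smooth, compactly supported, and equal to $T$ on a neighborhood of $K$ in $M$. Let $L\ge2$ bound $\|D\tilde T\|$, and choose $r\ge2$ with $L^{n/r}\le e^{\ep/4}$. For an integer $q$ fixed below, put $\Psi=\tilde T^q$. Choose $0<\rho\le L^{-q}$ so small that
\begin{equation}\label{eq:rho}
\rho^{s-1}\sup\|D^s\Psi\|\le L^q,\qquad 1\le s\le r.
\end{equation}

\noindent\textbf{Step 1. Reparametrization.}
We claim that for $0\le l\le m/q$, the set $\mathcal B_m(x,\rho)$ is covered by the images of at most $C_0(c_1L^{qn/r})^l$ maps $\theta:Q\to M$ with
\[
\|\theta\|_r\le\rho,\qquad\|\Psi^l\circ\theta\|_r\le\rho .
\]
Here $c_1$ depends only on $n,n',r$, and $C_0$ is independent of $x$, $m$ and $l$.

For $l=0$, cover all of $K$ by finitely many sufficiently small charts. Suppose that $\theta$ is one of the maps at stage $l$ and that $l+1\le m/q$. Put
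\[
g=\rho^{-1}\big(\Psi^{l+1}\circ\theta-\Psi^{l+1}(x)\big).
\]
The chain rule and \eqref{eq:rho} give
\[
\sup\|D^rg\|\le c\rho^{-1}\sum_{s=1}^r\rho^s\sup\|D^s\Psi\|\le cL^q.
\]
Also $|g(u)|\le1$ whenever $\theta(u)\in\mathcal B_m(x,\rho)$. Lemma \ref{lem:Y}(a) covers these points $u$ by at most $cL^{qn/r}$ maps $\psi$, which satisfy $\|\Psi^{l+1}\circ\theta\circ\psi\|_r\le\rho$ and $\|\theta\circ\psi\|_r\le c\rho$. Subdividing $\theta\circ\psi$ at scale $1/c$ completes the induction.

Since $c_1$ does not depend on $q$, we can fix $q$ with $c_1\le e^{q\ep/4}$. Taking $l=\lfloor m/q\rfloor$, we cover $\mathcal B_m(x,\rho)$ by at most $C_0e^{m\ep/2}$ maps $\theta$ with
\begin{equation}\label{eq:theta}
\|\theta\|_r\le1,\qquad\sup\|D(\tilde T^m\circ\theta)\|\le L^q\rho\le1 .
\end{equation}

\noindent\textbf{Step 2. Expanding points are nearly critical values of $\theta$.}
Let $y=\theta(u)\in K$. Since $\theta$ takes values in $M$,
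\[
D\theta(u)=\big(DT^m(y)\big)^{-1}D(\tilde T^m\circ\theta)(u).
\]
The two bounds in \eqref{eq:theta} therefore give
\[
s_j(D\theta(u))\le\min\{1,\sigma_{n+1-j}(m,y)^{-1}\}\le\la_j:=e^{-\ell_j},
\]
where $\ell_j=\lfloor\log^+\sigma_{n+1-j}(m,y)\rfloor$. These integers satisfy $0\le\ell_1\le\dots\le\ell_n\le m\log L$, so the vector $(\ell_j)$ takes at most $(1+m\log L)^n$ values.

Put $d=n-k$. The indices $j\le d$ correspond to the singular values $\sigma_i$ with $i>k$. Hence $\Sigma_k(m,y)\ge mb$ implies $\la_1\cdots\la_d\le e^{n-mb}$. Moreover $\la_d^{-n/r}\le L^{mn/r}\le e^{m\ep/4}$. Apply Lemma \ref{lem:Y}(b) to each $\theta$ and each vector $(\ell_j)$ that arises from such a point $y$. The content to be estimated is then at most
\[
C_0e^{m\ep/2}\,(1+m\log L)^n\,c\,e^{m\ep/4}e^{n-mb}\le Ce^{m(\ep-b)} .\qedhere
\]
\end{proof}

It remains to count Bowen balls. Estimates of the following kind go back to Bowen \cite{Bow}. We use the argument of Misiurewicz.

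\begin{lemma}\label{lem:count}
Let $\rho>0$, and let $\mu$ be a $T$-invariant probability measure on $K$ with $h_\mu(T)<a$. There are a weak$^*$ open neighborhood $\mathcal U$ of $\mu$ and a constant $C$ such that, for every $m\ge1$, the set $\{x\in K:\mu^x_m\in\mathcal U\}$ is covered by at most $Ce^{ma}$ Bowen balls $\mathcal B_m(\cdot,\rho)$.
\end{lemma}
\begin{proof}
Take a finite Borel partition $\mathcal P$ of $K$ into sets of diameter less than $\rho$ whose boundaries in $K$ are $\mu$-null. Write $\mathcal P^m=\bigvee_{j=0}^{m-1}T^{-j}\mathcal P$, and let $H_\nu(\cdot)$ be the entropy of a partition with respect to $\nu$. Choose $q\ge2$ with $H_\mu(\mathcal P^q)<qa$. The function $\nu\mapsto H_\nu(\mathcal P^q)$ is continuous at $\mu$, so it is less than $qa$ on a convex open neighborhood $\mathcal U$.

We may assume $m>q$ and that the set to be covered is nonempty. Form $E$ by choosing one of its points in each atom of $\mathcal P^m$ that meets it. Let $\nu_0$ be the uniform measure on $E$. Then $\nu=\frac1m\sum_{j<m}T^j_*\nu_0$ lies in $\mathcal U$ by convexity. The block inequality of Misiurewicz \cite[proof of Theorem 8.6]{Wal} gives
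\[
\log|E|=H_{\nu_0}(\mathcal P^m)\le\frac mqH_\nu(\mathcal P^q)+2q\log|\mathcal P|\le ma+2q\log|\mathcal P| .
\]
The set is covered by at most $|\mathcal P||E|$ atoms of $\mathcal P^{m+1}$, and each of these lies in a Bowen ball.
\end{proof}

\subsection{The Entropy Inequality on the Boundary}
\begin{theorem}\label{thm:main2}
Let $f$ be a complete $C^\infty$ vector field on $M$, and let $0\le k\le n-1$.
\begin{itemize}
\item[(a)] The points $x$ with bounded forward orbit and $h(x)<\chi_k(x)$ form an $\Hm^{n-k}$-null set.
\item[(b)] Assume \textbf{A2}, and let $k\ge1$. Then $\Hm^{n-k}(\p\A\setminus\mathcal G_k)=0$, and
\[
\p_k\A=\cl(\mathcal G_k\cap\p_k\A),\qquad \p\cl(\A)=\cl\big(\mathcal G_1\cap\p\cl(\A)\big).
\]
In particular, $\p\A=\cl(\mathcal G_1)$ if $\p\A$ is a topological $(n-1)$-manifold or equals $\p\cl(\A)$.
\item[(c)] If $h(x)\ge\chi_k(x)$ and the orbit of $x$ converges to a critical element $Y$, hyperbolic or not, then $\ind Y\le k$.
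\end{itemize}
\end{theorem}
\begin{proof}
\noindent\textbf{Step 1. Proof of (a).}
Exhaust $M$ by compact sets $K'$, and consider the compact sets $K=\bigcap_{j\ge0}T^{-j}K'$. Every point with bounded forward orbit lies in one of them. It therefore suffices to show that, for each such $K$ and all rationals $0<a<b$, the set
\[
X=\{x\in K:h(x)<a,\ \chi_k(x)>b\}
\]
is null. Put $\ep=(b-a)/2$ and take $\rho$ from Lemma \ref{lem:key}. The space of probability measures on $K$ is second countable. So countably many of the neighborhoods given by Lemma \ref{lem:count}, say $\mathcal U_1,\mathcal U_2,\dots$, cover all invariant measures of entropy less than $a$. Define
\[
X_{i,m}=\{x\in K:\mu^x_m\in\mathcal U_i,\ \Sigma_k(m,x)\ge mb\}.
\]
Lemmas \ref{lem:key} and \ref{lem:count} give
\[
\Hm^{n-k}_\infty(X_{i,m})\le C_ie^{ma}e^{m(\ep-b)}=C_ie^{-m\ep}.
\]
This is summable in $m$. Hence, for each $i$, the points lying in $X_{i,m}$ for infinitely many $m$ form a null set.

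Let $x\in X$. Then $\Sigma_k(m,x)\ge mb$ for infinitely many $m$. Along a subsequence of these times, $\mu^x_m$ converges to an invariant measure of entropy less than $a$, which lies in some $\mathcal U_i$. Thus $x\in X_{i,m}$ for infinitely many $m$, and $X$ is null.

\noindent\textbf{Step 2. Proof of (b).}
The first assertion follows from (a) and \textbf{A2}. The set $\p\A\setminus\p_k\A$ is a countable union of $\Hm^{n-k}$-null sets. So every nonempty relatively open subset of $\p_k\A$ has positive measure, and therefore meets $\mathcal G_k$. By Lemma \ref{lem:sep}, the same argument with $k=1$ applies to $\p\cl(\A)$. In the two special cases $\p\A=\p_1\A$, as in the proof of Corollary \ref{cor:Wu}.

\noindent\textbf{Step 3. Proof of (c).}
All limit points of $(\mu^x_m)$ are carried by $Y$, where $T$ is the identity or a circle rotation. So $h(x)=0$.

Suppose that $j=\ind Y>k$. Along $Y$ there is a continuous invariant splitting $E^u\oplus E^{cs}$ with $\dim E^u=j$. Vectors in $E^u$ grow exponentially, and vectors in $E^{cs}$ grow at most polynomially. For a large integer $q$, the map $DT^q$ sends the nonzero vectors of the cone $\{|v^{cs}|\le|v^u|\}$ into the interior of the cone and more than doubles their lengths. Extend the splitting continuously. Both properties then persist on a neighborhood of $Y$, in which the orbit of $x$ eventually stays. Hence a $j$-dimensional subspace of $T_xM$ is expanded at rate at least $q^{-1}\log2$. It follows that
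\[
\chi_k(x)\ge\liminf_{m\to\infty}\frac1m\log\sigma_j(m,x)>0=h(x),
\]
a contradiction.
\end{proof}

The case $k=0$ of (a) is essentially the theorem of \cite{Bur}. The case $k=1$ is the one relevant to \eqref{eq:Wu}. Suppose that every boundary orbit converges to a critical element, possibly degenerate or non-isolated. Then (b) and (c) give $\Hm^{n-1}(\p\A\setminus S_1)=0$ and
\[
\p\cl(\A)\subset\p_1\A\subset\cl(S_1)\subset\p\A .
\]

\section{Applications and Examples}\label{sec:ex}
\subsection{Multi-Machine Systems}
For the models of Section \ref{sec:model} we take $\A$ in $\R^n$, where boundary orbits may be unbounded. We evaluate $h$ and $\chi_k$ on the projected orbit, with angles taken modulo $2\pi$.

\begin{theorem}\label{thm:power}
Let $p$ be an ASEP of \eqref{eq:swing} or \eqref{eq:red}.
\begin{itemize}
\item[(a)] For all parameter values, the conclusions of Theorem \ref{thm:main2}(b) hold.
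\item[(b)] For every lossless network, $\Hm^{n-1}$-almost every point of $\p\A$ has at most one positive Lyapunov exponent.
\item[(c)] For every lossless network and Lebesgue almost every $P\in\R^N$, assumption \textbf{C} holds for every ASEP, and so $\p_1\A=\cl(S_1)$. If in addition no branch of a 1-saddle in $\p\A$ converges to a saddle in $\p\A$, then $\p_1\A=\cl\big(\bigcup_{Y\in\mathcal E_1}W^s(Y)\big)$.
\end{itemize}
\end{theorem}
\begin{proof}
On the quotient all forward orbits are bounded, and the null set of Theorem \ref{thm:main2}(a) lifts to a null set in $\R^n$. Step 2 of that proof then gives (a).

For a lossless network we use the classical energy argument \cite{CA}. The energy is $V$ for \eqref{eq:red} and $V+\frac12\sum H_i\omega_i^2$ for \eqref{eq:swing}. Its derivative is $-\sum H_i\dot\delta_i^2$ or $-\sum d_i\dot\delta_i^2$, respectively. On $\A$, and hence on $\p\A$, the energy is at least its value at $p$. So $\int_0^\infty|\dot\delta|^2dt<\infty$ along every boundary orbit. The first three derivatives of $\delta$ are bounded for $t\ge0$. Therefore $\dot\delta\to0$ and $\ddot\delta\to0$, and hence $\nabla V(\delta)\to0$. All limit measures are thus carried by equilibria, and $h=0$ on $\p\A$. By (a), $\chi_1=0$ almost everywhere on $\p\A$, which gives (b).

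By Sard's theorem, almost every $P$ is a regular value of $P_{\mathrm e}$. The critical points of $V$ are then nondegenerate and finite in number modulo $2\pi$, so every boundary orbit converges to an equilibrium. For \eqref{eq:red}, the eigenvalues at an equilibrium are real and nonzero. For \eqref{eq:swing}, an eigenvalue $\mathrm is$ with $s\in\R$ would give a vector $v\ne0$ with
\[
\big(\nabla^2V-s^2\operatorname{diag}(H_i)+\mathrm is\operatorname{diag}(d_i)\big)v=0 .
\]
Pairing with $\bar v$ and taking imaginary parts gives $s=0$, contrary to nondegeneracy. So \textbf{C} holds. The additional hypothesis implies \textbf{T}$_1$, and Theorem \ref{thm:main1} gives (c).
\end{proof}

\subsection{A Three-Dimensional System without 1-Saddles}
Consider the following system on $\R^3$, where $e_1=(1,0,0)$:
\begin{equation}\label{eq:hat}
\dot z=(1-|z|^2)z+\tfrac14e_1 .
\end{equation}
Dividing the field by $1+|z|^2$ makes it complete without changing its orbits. The proper function $\frac14(1-|z|^2)^2-\frac14z_1$ decreases strictly along nonconstant orbits. The equilibria are the points $s_ie_1$ with $s_i^3-s_i=\frac14$, where
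\[
-1<s_1<-1/\sqrt3<s_2<0,\qquad s_3>1 .
\]
They form the nonwandering set, and every forward orbit converges to one of them.

The eigenvalues at $s_ie_1$ are $1-3s_i^2$ and, twice, $1-s_i^2$. So $p=s_3e_1$ is a sink, $s_2e_1$ is a source, and $Y=s_1e_1$ is a 2-saddle. The stable manifold of $Y$ is the interval $(-\infty,s_2)e_1$ of the invariant axis. Hence
\[
\p\A=\R^3\setminus\A=(-\infty,s_2]\,e_1 ,
\]
and $Y$ is exposed. Assumptions \textbf{A1}--\textbf{A3} clearly hold. So does \textbf{A4}, because the only orbit joining the two boundary equilibria starts at the source. Yet the right-hand side of \eqref{eq:Wu} is empty. Thus \textbf{A5} cannot simply be deleted, and by Corollary \ref{cor:Wu} there is no such example in $\R^2$.

\subsection{A Lossless Network with an Exposed 2-Saddle}
The same obstruction occurs within the power system models. Say that a vector field has \emph{property E} if it has a hyperbolic sink and a hyperbolic 2-saddle that is exposed for this sink.

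Property E means that a small circle around the saddle, in its local unstable manifold, enters a trapping ball in the DOA of the sink in finite time. Local unstable manifolds depend continuously on the field. So property E persists under perturbations that are $C^1$-small on a sufficiently large compact set.

It also persists under singular perturbation. Consider a smooth system
\begin{equation}\label{eq:sing}
\dot u=g(u,w,\ep),\qquad\ep\dot w=\Phi(u,w,\ep),
\end{equation}
where $\Phi(u,0,0)=0$ and all eigenvalues of $D_w\Phi(u,0,0)$ have negative real parts. By Fenichel's theorem \cite{Fen}, over any fixed ball and for small $\ep>0$ there is a locally invariant graph $w=w_\ep(u)$, with $w_\ep\to0$ in $C^1$. If $\dot u=g(u,0,0)$ has property E, then so does the flow on this graph, provided the ball is large enough. At its equilibria, the remaining eigenvalues of \eqref{eq:sing} are of order $1/\ep$ and have negative real parts. Hence the sink is a sink of the full system, and the saddle keeps its index and its unstable manifold. So \eqref{eq:sing} has property E for all small $\ep>0$.

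\begin{theorem}\label{thm:net}
For $N=72$ there is an open set of parameters for which both \eqref{eq:swing} and \eqref{eq:red} have an ASEP with an exposed 2-saddle. This set contains lossless networks with $B_{ij}>0$ for all $i\ne j$. For these ASEPs, formula \eqref{eq:Wu} is false.
\end{theorem}
\begin{proof}
\noindent\textbf{Step 1. Twelve machines with couplings of both signs.}
Let $v_1,\dots,v_{12}\in\R^3$ be the unit vertices of a regular icosahedron. They form a spherical 5-design, so for $y\in\R^3$,
\begin{equation}\label{eq:design}
\begin{gathered}
\sum_jv_j=\sum_j\ip{v_j,y}^2v_j=0,\\
\sum_j\ip{v_j,y}v_j=4y,\qquad\sum_j\ip{v_j,y}^3v_j=\tfrac{12}5|y|^2y .
\end{gathered}
\end{equation}
Put $\beta=\frac14\sqrt{10/3}\,e_1$ and consider
\begin{equation}\label{eq:12}
\dot x_i=\ep^{3/2}\ip{v_i,\beta}-\sin x_i-\sum_jb_{ij}\sin(x_i-x_j),\qquad b_{ij}=\frac{1+\ep}4\ip{v_i,v_j}.
\end{equation}
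Write $x_i=\sqrt\ep\,\xi_i$ and $\xi_i=\ip{v_i,y}+w_i$, where $y=\frac14\sum_i\xi_iv_i$ and $\sum_iw_iv_i=0$. Let a prime denote the derivative with respect to $\ep t$. Then
\[
\ep\xi_i'=-w_i+\ep\big(\ip{v_i,\beta+y}+\Gamma_i(\xi)\big)+O(\ep^2),
\]
where the right-hand side is analytic in $(\xi,\ep)$ and
\[
\Gamma_i(\xi)=\frac16\xi_i^3+\frac1{24}\sum_j\ip{v_i,v_j}(\xi_i-\xi_j)^3 .
\]
Therefore
\[
y'=\beta+y+\frac14\sum_i\Gamma_i(\xi)v_i+O(\ep),\qquad\ep w'=-w+O(\ep),
\]
which has the form \eqref{eq:sing}. At $w=0$, the identities \eqref{eq:design} give
\[
\Gamma_i=-\tfrac13\xi_i^3-\tfrac1{10}|y|^2\xi_i,\qquad\frac14\sum_i\Gamma_iv_i=-\tfrac3{10}|y|^2y .
\]
The substitution $y=\sqrt{10/3}\,z$ turns the limit system into \eqref{eq:hat}. So we can fix $\ep>0$ for which \eqref{eq:12} has property E.

\noindent\textbf{Step 2. Nonnegative susceptances.}
Consider \eqref{eq:red} with machines $(i,a)$, where $1\le i\le12$ and $a\in\{0,\dots,5\}$ is read modulo $6$. Take $G=0$, and let all voltages and inertias equal $1$. Give $(i,0)$ the mechanical power $\ep^{3/2}\ip{v_i,\beta}$, and give the other machines zero power. Install the following lines:
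\begin{itemize}
\item from $(i,a)$ to $(i,a+1)$, with susceptance $1/\kappa$;
\item from $(i,0)$ to the reference machine, with susceptance $1$;
\item for $i<j$, from $(i,0)$ to $(j,0)$ if $b_{ij}\ge0$ and to $(j,3)$ otherwise, with susceptance $|b_{ij}|$.
\end{itemize}
Write $\delta_{i,a}=x_i+\pi a/3+w_{i,a}$ with $\sum_aw_{i,a}=0$. Summing over $a$ cancels the terms containing $1/\kappa$. A phase shift by $\pi$ reverses the sign of a sine. Hence at $w=0$, the quantity $6\dot x_i$ equals the right-hand side of \eqref{eq:12}. Furthermore,
\[
\kappa\dot w_{i,a}=\sin\big(\tfrac\pi3+w_{i,a+1}-w_{i,a}\big)-\sin\big(\tfrac\pi3+w_{i,a}-w_{i,a-1}\big)+O(\kappa).
\]
At $\kappa=0$ the right-hand side vanishes for $w=0$. Its linearization is $\frac12(w_{i,a+1}-2w_{i,a}+w_{i,a-1})$, which is negative definite on zero-sum vectors. This is again of the form \eqref{eq:sing}, so we can fix $\kappa>0$ for which the network has property E.

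\noindent\textbf{Step 3. Inertia and perturbation.}
Let $F=P-P_{\mathrm e}$ for this network, and now take $H_i=H$ and $d_i=1$. For \eqref{eq:red} this only rescales time. With $w=\omega-F(\delta)$, system \eqref{eq:swing} becomes
\[
\dot\delta=F+w,\qquad H\dot w=-w-H\,DF\,(F+w),
\]
which has property E for small $H>0$. Property E is open in the parameters. In particular, we can make all off-diagonal susceptances positive while keeping $G=0$. Lemma \ref{lem:exp} shows that \eqref{eq:Wu} fails.
\end{proof}

The operating point in this construction has large angle differences across some lines. Theorem \ref{thm:net} does not assert that the same happens under normal loading.

\subsection{A Smooth Boundary with Chaotic Dynamics}
The last example shows that the entropy term in Theorem \ref{thm:main2} cannot be reduced. Let the 3-manifold $X$ carry the suspension flow of a hyperbolic automorphism of the 2-torus. Its positive exponent $\la$ equals its topological entropy. Embed $X$ in $S^7$. On a tubular neighborhood $U$, lift the flow by a metric connection of the normal bundle and add a linear contraction of the fibers. Extend the result to a smooth field $Z$ on $S^7$. On $\R^8$, in polar coordinates $(\varrho,\vartheta)$, set
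\[
\dot\varrho=2\la\varrho\,\frac{\varrho^2-1}{\varrho^2+1},\qquad\dot\vartheta=\zeta(\varrho)Z(\vartheta),
\]
where $\zeta$ is smooth, compactly supported in $(0,\infty)$, and equal to $1$ near $1$.

The DOA of the origin is the open unit ball, so $\p\A=S^7$ is a smooth hypersurface. Every $x\in U$ is expanded at rate $2\la$ radially and at rate at least $\la$ in some direction tangent to $S^7$. Its limit measures are carried by $X$. Hence
\[
\chi_1(x)\ge\la\ge h(x),\qquad x\in U .
\]
By Theorem \ref{thm:main2}, $h=\chi_1=\la$ almost everywhere on $U$. The critical elements that attract points of $U$ are periodic orbits in $X$, all of index two. So $S_1$ misses the relatively open set $U$, although the boundary is a round sphere.

\section{Conclusion}\label{sec:con}
When boundary orbits converge to hyperbolic critical elements, the index-one elements account for exactly the $(n-1)$-dimensional part of the DOA boundary. Under transversality, the only obstruction to recovering the whole boundary is an exposed element of higher index, and this obstruction occurs for an open set of power networks. For $C^\infty$ systems with bounded boundary orbits, the index-one principle persists as the inequality $h\ge\chi_1$ at $\Hm^{n-1}$-almost every boundary point. This requires no finiteness, hyperbolicity, transversality or manifold assumption, and it covers the damped multi-machine model with arbitrary losses.

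\begin{thebibliography}{99}
\bibitem{CA} H.-D. Chiang and L. F. C. Alberto. \emph{Stability Regions of Nonlinear Dynamical Systems: Theory, Estimation, and Applications}. Cambridge University Press, 2015.
\bibitem{CHW} H.-D. Chiang, M. W. Hirsch, and F. F. Wu. Stability regions of nonlinear autonomous dynamical systems. \emph{IEEE Trans. Automat. Control}, 33, 1988.
\bibitem{FH1} M. W. Fisher and I. A. Hiskens. Comments on ``Stability regions of nonlinear autonomous dynamical systems''. \emph{IEEE Trans. Automat. Control}, 66, 2021.
\bibitem{FH2} M. W. Fisher and I. A. Hiskens. Hausdorff continuity of region of attraction boundary under parameter variation with application to disturbance recovery. \emph{SIAM J. Appl. Dyn. Syst.}, 21, 2022. arXiv:2010.03312.
\bibitem{ZHZL} J. Zaborszky, G. Huang, B. Zheng, and T.-C. Leung. On the phase portrait of a class of large nonlinear dynamic systems such as the power system. \emph{IEEE Trans. Automat. Control}, 33, 1988.
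\bibitem{CF} H.-D. Chiang and L. Fekih-Ahmed. Quasi-stability regions of nonlinear dynamical systems: theory. \emph{IEEE Trans. Circuits Syst. I}, 43, 1996.
\bibitem{AA} F. M. Amaral and L. F. C. Alberto. Stability boundary characterization of nonlinear autonomous dynamical systems in the presence of saddle-node equilibrium points. \emph{TEMA}, 13, 2012.
\bibitem{GAA} J. R. R. Gouveia Jr., F. M. Amaral, and L. F. C. Alberto. Subcritical Hopf equilibrium points in the boundary of the stability region. \emph{TEMA}, 17, 2016.
\bibitem{Wu} S. Wu, C. Zhang, A. Zhu, Y. Liu, J. Lin, and Y. Tang. Calculating domain of attraction boundary of power systems based on the gentlest ascent dynamics. arXiv:2605.04197, 2026.
\bibitem{KG} H. Kantz and P. Grassberger. Repellers, semi-attractors, and long-lived chaotic transients. \emph{Physica D}, 17, 1985.
\bibitem{HOY} B. R. Hunt, E. Ott, and J. A. Yorke. Fractal dimensions of chaotic saddles of dynamical systems. \emph{Phys. Rev. E}, 54, 1996.
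\bibitem{Bur} D. Burguet. Entropy of physical measures for $C^\infty$ dynamical systems. \emph{Comm. Math. Phys.}, 375, 2020. arXiv:1812.04308.
\bibitem{Y87} Y. Yomdin. Volume growth and entropy. \emph{Israel J. Math.}, 57, 1987.
\bibitem{Gro} M. Gromov. Entropy, homology and semialgebraic geometry. \emph{Ast\'erisque}, 145--146, 1987.
\bibitem{Y83} Y. Yomdin. The geometry of critical and near-critical values of differentiable mappings. \emph{Math. Ann.}, 264, 1983.
\bibitem{YC} Y. Yomdin and G. Comte. \emph{Tame Geometry with Application in Smooth Analysis}. Lecture Notes in Mathematics 1834, Springer, 2004.
\bibitem{PdM} J. Palis and W. de Melo. \emph{Geometric Theory of Dynamical Systems}. Springer, 1982.
\bibitem{HW} W. Hurewicz and H. Wallman. \emph{Dimension Theory}. Princeton University Press, 1941.
\bibitem{BN} G. Binyamini and D. Novikov. The Yomdin--Gromov algebraic lemma revisited. \emph{Arnold Math. J.}, 7, 2021. arXiv:2009.02082.
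\bibitem{Bow} R. Bowen. Topological entropy for noncompact sets. \emph{Trans. Amer. Math. Soc.}, 184, 1973.
\bibitem{Wal} P. Walters. \emph{An Introduction to Ergodic Theory}. Springer, 1982.
\bibitem{Fen} N. Fenichel. Geometric singular perturbation theory for ordinary differential equations. \emph{J. Differential Equations}, 31, 1979.
\end{thebibliography}
\end{document}
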